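\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\te}{\tilde\epsilon_n}

\begin{document}
\title{A short proof of consistency for differentially private estimation in a directed network model with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directed $\beta$-model with covariates can be fitted under differential privacy by solving moment equations with noisy sufficient statistics. The main theorem of Luo, Qin and Xu gives the existence and the convergence rates of this estimator, by a two-stage Newton--Kantorovich argument. We prove it in one stage. Once the covariates are made orthogonal to the node effects, the equations define a map that sends a small convex set into itself. The only estimate specific to networks is an elementary maximum principle, and the privacy noise enters only through its variance. The resulting theorem has weaker conditions and smaller error bounds than the original. The same fixed point equation yields the asymptotic normality of both estimators, with a corrected bias term for the covariate parameter.
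\end{abstract}

\section{Introduction}

Nodes of a real network differ in how many links they form, and they tend to link to nodes that resemble them. Graham \cite{Graham} modelled both features by adding edge covariates to the $\beta$-model, and Yan et al.\ \cite{YJFL} studied the directed version, which has a degree parameter $\theta$ of growing dimension and a covariate parameter $\gamma$ of fixed dimension. Since links are often confidential, one would like to estimate these parameters from statistics released under the differential privacy standard of Dwork et al.\ \cite{DMNS}.

Karwa and Slavkovi\'c \cite{KS} developed such inference for the $\beta$-model, and Yan \cite{Yan21} did so for directed networks. Later, Yan \cite{Yan23} included covariates in the undirected case. Luo, Qin and Xu \cite{LQX} treated directed networks with covariates. Their main result, \cite[Theorem 1]{LQX}, says that the private moment estimator exists with probability tending to one, and that $\widehat\theta$ and $\widehat\gamma$ have errors of order $(\log n/n)^{1/2}$ and $\log n/n$, up to explicit factors. Their two limit theorems build on it.

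The method described in \cite{LQX}, which is also that of \cite{Wang,XW,Yan23}, has two stages. One Newton iteration produces a solution $\widehat\theta_\gamma$ of the degree equations for each $\gamma$ near the truth. A second one solves the profiled equation for $\gamma$. The Kantorovich conditions are thus checked twice, the second time for an implicitly defined function. The supporting tools in \cite{LQX} are sub-exponential bounds for the noise and the entrywise approximation of the inverse Fisher information due to Yan, Leng and Zhu \cite{YLZ}. For related models without noise, \cite{Graham,YJFL} restrict the estimator of $\gamma$ to a compact set, while Dong et al.\ \cite{DHJX} use another two-stage analysis, based on chaining and empirical processes.

This paper gives a proof that needs no profiled function, Newton iteration, approximate inverse or exponential tail bound for the noise. First, we bound the inverse information matrix of $\theta$ in the maximum norm by a direct argument (Lemma \ref{lem}). Next, we solve for both parameters at once by a fixed point argument (Theorem \ref{thm1}). Only Brouwer's theorem and the inequalities of Hoeffding and Markov are quoted, and the whole proof is in Appendices \ref{app1} and \ref{app2}. Finally, as a supplement, we derive the two limit theorems from the same fixed point equation.

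The ingredients have precedents. Examining the extreme coordinates of the error goes back at least to Simons and Yao \cite{SY}, and Yang and Ma \cite{YM} recently combined level sets of the error with Laplacian energy, both for the Bradley--Terry model. For undirected graphs, the counterpart of Lemma \ref{lem} is an inequality of Hillar, Lin and Wibisono \cite{HLW}. It requires all off-diagonal entries to be positive and so does not apply here. Orthogonalizing the covariates is the device of Frisch and Waugh \cite{FW}. It appears in the limit theory of Fern\'andez-Val and Weidner \cite{FVW} and of \cite{LQX}; we use it from the start, to prove existence. Brouwer's theorem was applied to likelihood equations by Aitchison and Silvey \cite{AS}, and in the maximum norm by Ravikumar et al.\ \cite{RWRY}. The bound on the logistic remainder follows Bach \cite{Bach}.

Section \ref{sec2} recalls the model and the estimator, Section \ref{sec3} states the results, and Section \ref{sec4} discusses their scope. The proofs are collected in the appendix.

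\section{Model and differential privacy}\label{sec2}

\subsection{The directed $\beta$-model with covariates}

Consider a directed graph on the nodes $1,\dots,n$ without loops, and put $N=n(n-1)$. An \emph{array} is a vector $x=(x_{ij})_{i\ne j}\in\R^N$. Its \emph{margins} are its $n$ row sums followed by its $n$ column sums. The edge indicators form an array $a$ of independent Bernoulli variables with
\[
\PP(a_{ij}=1)=\mu(\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad \mu(t)=\frac{e^t}{1+e^t}.
\]
The covariates $Z_{ij}\in\R^p$ are nonrandom and $\|Z_{ij}\|_\infty\le q$. As in \cite{LQX}, $p$ and $q$ are constants, $\beta_n=0$, and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$.

Let $Z$ be the $N\times p$ matrix with rows $Z_{ij}^\top$, and define the $N\times(2n-1)$ matrix $T$ by $(T\theta)_{ij}=\alpha_i+\beta_j$. Then $T^\top x$ lists the first $2n-1$ margins of $x$. The sufficient statistics are the degrees $T^\top a$ and the vector $Z^\top a$.

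\subsection{Differential privacy}

A random release is $\epsilon_n$-edge differentially private if changing one edge multiplies the probability of any set of outputs by at most $e^{\epsilon_n}$. In \cite{LQX} a Laplace mechanism of this level is applied to each of the two statistics, giving
\[
\tilde g=T^\top a+\xi,\qquad \tilde y=Z^\top a+\eta .
\]
The coordinates of $\xi$ and $\eta$ are independent of each other and of $a$. Each $\xi_k$ is integer valued with $\PP(\xi_k=t)\propto e^{-\epsilon_n|t|/2}$, and each $\eta_k$ has density proportional to $e^{-\epsilon_n|t|/(pq)}$. They have mean zero, and
\begin{equation}\label{var}
\sigma_n^2:=\Var\xi_k=\frac1{2\sinh^2(\epsilon_n/4)}\le\frac8{\epsilon_n^2},\qquad \Var\eta_k=\frac{2p^2q^2}{\epsilon_n^2}.
\end{equation}

\subsection{Estimation from the released statistics}

With $\mu$ acting entrywise, the estimator $(\widehat\theta,\widehat\gamma)$ of \cite[(4)]{LQX} is the solution of
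\begin{equation}\label{est}
T^\top\mu(T\theta+Z\gamma)=\tilde g,\qquad Z^\top\mu(T\theta+Z\gamma)=\tilde y .
\end{equation}

\section{Principal results}\label{sec3}

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the usual vector norms and the matrix norms they induce. Constants in $O(\cdot)$ may depend on $p$ and $q$. For $s\in\R^{2n-1}$ define
\[
s_{2n}=\sum_{i=1}^n s_i-\sum_{j=1}^{n-1}s_{n+j},\qquad \|s\|_*=\max_{1\le k\le 2n}|s_k| .
\]
If $s=T^\top x$, then $s_1,\dots,s_{2n}$ are exactly the margins of $x$.

Let $(\theta^*,\gamma^*)$ be the true parameter. Put $\pi^*=T\theta^*+Z\gamma^*$, $\mu^*=\mu(\pi^*)$, $w_{ij}=\mu'(\pi^*_{ij})=\Var a_{ij}$ and $W=\operatorname{diag}(w_{ij})$. Let $\rho_n$ be any number with $\rho_n\ge\|\pi^*\|_\infty$; the $\rho_n$ of \cite{LQX} is one. Then
\[
e^{-\rho_n}/4\le w_{ij}\le 1/4 .
\]

\subsection{Consistency}

The information matrix of $\theta$ is $V=T^\top WT$. We need one fact about it.

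\begin{lemma}\label{lem}
If $n\ge8$, then $\|u\|_\infty\le 48\,e^{\rho_n}n^{-1}\|Vu\|_*$ for every $u\in\R^{2n-1}$.
\end{lemma}

In particular $V$ is invertible. Regress the covariates on the node effects by setting
\[
C=V^{-1}T^\top WZ,\qquad \tZ=Z-TC .
\]
Then
\begin{equation}\label{orth}
T^\top W\tZ=0,\qquad H:=\tZ^\top W\tZ=Z^\top WZ-Z^\top WTV^{-1}T^\top WZ .
\end{equation}
This $H$ is the matrix $H(\theta^*,\gamma^*)$ of \cite[(12)]{LQX}, with the sign that makes it positive semidefinite. We assume condition (14) of that paper, but only at the true parameter: $H$ is invertible and $\|H^{-1}\|_\infty\le\lambda_n/n^2$. It follows that
\begin{equation}\label{lam}
\|H^{-1}\|_2\le\lambda_n/n^2,\qquad \lambda_n\ge4/q^2 .
\end{equation}
The first inequality holds because $H$ is symmetric, and the second because $n^2/\lambda_n\le H_{11}\le n^2q^2/4$.

\begin{theorem}\label{thm1}
Let $\te=1+8/\epsilon_n$, and suppose that
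\begin{equation}\label{cond}
\lambda_ne^{4\rho_n}\te^2=o(n/\log n).
\end{equation}
Then, with probability tending to one, \eqref{est} has exactly one solution, and
\[
\|\widehat\theta-\theta^*\|_\infty=O_p\Big(e^{\rho_n}\te\sqrt{\frac{\log n}n}\Big),\qquad
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\lambda_n^{1/2}e^{2\rho_n}\te^2\log n}n\Big).
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{LQX}. With $\varpi_n=q/\sqrt{\log n}+pq/(n\epsilon_n)+e^{9\rho_n}\te^2$, that theorem assumes
\[
\te e^{6\rho_n}=o\big(\sqrt{n/\log n}\big),\qquad \varpi_n\lambda_n^2e^{9\rho_n}=o(n/\log n),
\]
and asserts existence with the rates $e^{3\rho_n}\te\sqrt{\log n/n}$ and $\varpi_n\lambda_n\log n/n$. Since $\varpi_n\ge e^{9\rho_n}\te^2$ and $\lambda_n\ge4/q^2$, its second assumption alone implies \eqref{cond}, and our rates are at most constant multiples of these.
\end{remark}

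\subsection{Asymptotic normality}

Nothing in this subsection is needed for Theorem \ref{thm1}. Let $v_1,\dots,v_{2n}$ be the margins of $(w_{ij})$, let $s=\tilde g-\E\tilde g$, and put $f_k=s_k/v_k$ for $k\le2n$. Define $\bar u\in\R^{2n-1}$ by
\[
\bar u_i=f_i+f_{2n}\quad(i\le n),\qquad \bar u_{n+j}=f_{n+j}-f_{2n}\quad(j<n).
\]
This is the approximate inverse of \cite{YLZ} applied to $s$. Lemma \ref{lem} replaces their bound on the approximation error.

\begin{proposition}\label{prop}
Under \eqref{cond}, $\|\widehat\theta-\theta^*-\bar u\|_\infty=O_p(\lambda_n^{1/2}e^{3\rho_n}\te^2\log n/n)$.
\end{proposition}

\begin{theorem}\label{thm2}
Suppose that $\lambda_n^{1/2}e^{3\rho_n}\te^2=o(n^{1/2}/\log n)$. For fixed $k$, let $\mathbf 1\in\R^k$ be the vector of ones and
\[
\Sigma=\operatorname{diag}\Big(\frac1{v_1},\dots,\frac1{v_k}\Big)+\Big(\frac1{v_{2n}}+\frac{(2n-1)\sigma_n^2}{v_{2n}^2}\Big)\mathbf 1\mathbf 1^\top .
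\]
Then $\Sigma^{-1/2}(\widehat\theta_i-\theta_i^*)_{i\le k}$ converges in distribution to the standard normal law on $\R^k$.
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 2]{LQX} imply ours, and both of its cases are covered. In case (ii) the covariance is $\Sigma$. In case (i), $e^{\rho_n}\sqrt{\log n}/\epsilon_n\to0$, so $(2n-1)\sigma_n^2/v_{2n}\to0$ and the noise term can be dropped.
\end{remark}

\begin{theorem}\label{thm3}
Suppose that $H/N$ tends to a positive definite matrix $\bar H$, that $e^{4\rho_n}\te^3=o(n^{1/2}/(\log n)^{3/2})$, and that
\[
B_n:=-\frac1{2\sqrt N}\sum_{i\ne j}\tZ_{ij}\,\mu''(\pi^*_{ij})\Big(\frac1{v_i}+\frac1{v_{n+j}}\Big)
\]
tends to a limit $B$, where $\tZ_{ij}^\top$ are the rows of $\tZ$. Then
\[
\sqrt N(\widehat\gamma-\gamma^*)=\bar H^{-1}B+\bar H^{-1}\frac{\tZ^\top(a-\mu^*)}{\sqrt N}+o_p(1)\ \xrightarrow{d}\ \mathcal N(\bar H^{-1}B,\bar H^{-1}).
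\]
\end{theorem}

\begin{remark}
The growth condition of \cite[Theorem 3]{LQX} implies ours, because $e^{4\rho_n}\te^3\le(e^{18\rho_n}\te^4)^{3/4}$. The bias printed there has $Z_{ij}$ in place of $-\tZ_{ij}$, and this needs correction. Take $p=1$, $\epsilon_n=1$, $\gamma^*=0$, $\alpha_i^*=1$ and $\beta_j^*=0$, and let $Z_{ij}$ indicate that $i-j$ is even. The weights are constant, so \eqref{orth} gives $B_n=0$. Lemma \ref{lem} gives $\tZ_{ij}=Z_{ij}-1/2+O(1/n)$, so $\bar H=\mu'(1)/4$. The printed formula, however, has the limit $1/2-\mu(1)\ne0$. Bias formulas with projected covariates are known from \cite{FVW} for models without privacy noise.
\end{remark}

\section{Discussion}\label{sec4}

The estimators $\widehat\theta$ and $\widehat\gamma$ converge at different rates, which suggests treating them in separate stages. The orthogonality \eqref{orth} makes this unnecessary. The error in the node effects reaches the equation for $\gamma$ only through a quadratic remainder, and this is why the second rate is essentially the square of the first.

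The proof of Theorem \ref{thm1} applies to any centred noise with uncorrelated coordinates and variances bounded as in \eqref{var}. On the other hand, Lemma \ref{lem} uses the fact that every ordered pair of nodes is observed, and we do not claim that the powers of $e^{\rho_n}$ are optimal. Simulations and a data example for this estimator can be found in \cite{LQX}.

\appendix
\section{Appendix: proofs}

Brouwer's theorem says that a continuous map of a nonempty compact convex subset of $\R^d$ into itself has a fixed point. Hoeffding's inequality \cite{Hoeffding} says that $\PP(|\sum X_k|\ge t)\le2\exp(-2t^2/\sum c_k^2)$ for independent centred variables $X_k$ with values in intervals of lengths $c_k$. Below we drop the index $n$ from $\rho_n$ and $\lambda_n$, and put
\[
\tau=96\,e^{\rho}\te\sqrt{\log n/n}.
\]

\subsection{Proof of Lemma \ref{lem}}\label{app1}

Put $m=e^{-\rho}/4$, $t=Vu$ and $\kappa=\|t\|_*/(nm)$. Write $(Tu)_{ij}=\varphi_i-\psi_j$, where $\varphi_i=u_i$, $\psi_j=-u_{n+j}$ for $j<n$, and $\psi_n=0$. The array $w_{ij}(\varphi_i-\psi_j)$ has margins $t_1,\dots,t_{2n}$. Let $2D$ be the difference between the largest and the smallest of the $2n$ numbers $\varphi_i,\psi_j$. One of them is zero, so $\|u\|_\infty\le2D$. Shift them all by one constant so that the extremes are $\pm D$, and let $\bar\varphi,\bar\psi$ be the two averages.

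The mean of $\varphi_i-\psi_j$ over $i\ne j$ is $\bar\varphi-\bar\psi$. Hence
\[
mN(\bar\varphi-\bar\psi)^2\le\sum_{i\ne j}w_{ij}(\varphi_i-\psi_j)^2=\sum_i\varphi_it_i-\sum_j\psi_jt_{n+j}\le2n^2m\kappa D,
\]
and so $|\bar\varphi-\bar\psi|\le2\sqrt{\kappa D}\le D+\kappa$.

If the maximum $D$ is attained at $\varphi_i$, then all terms in row $i$ are nonnegative, and
\[
nm\kappa\ge t_i\ge m\sum_{j\ne i}(D-\psi_j)\ge m\{n(D-\bar\psi)-2D\}.
\]
If it is attained at $\psi_j$, then $-t_{n+j}$ gives the same bound with $\bar\varphi$. As $n\ge8$, in both cases $D\le\max(\bar\varphi,\bar\psi)+\kappa+D/4$. Reversing all signs gives $D\le-\min(\bar\varphi,\bar\psi)+\kappa+D/4$. Adding the two,
\[
2D\le|\bar\varphi-\bar\psi|+2\kappa+D/2\le 3D/2+3\kappa .
\]
Therefore $\|u\|_\infty\le2D\le12\kappa$. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{app2}

Condition \eqref{cond} says that $e^\rho\sqrt\lambda\,\tau\to0$. By \eqref{lam}, also $e^\rho\tau\to0$.

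\medskip\noindent\emph{Step 1: the fixed point equation.}
Let $P=V^{-1}T^\top W$ and $Q=H^{-1}\tZ^\top W$. For every array $z$,
\begin{equation}\label{PQ}
\|Pz\|_\infty\le12e^\rho\|z\|_\infty,\qquad \|Qz\|_2\le\tfrac12\sqrt\lambda\,\|z\|_\infty .
\end{equation}
The first bound follows from Lemma \ref{lem}, since $\|T^\top Wz\|_*\le n\|z\|_\infty/4$. For the second, $QW^{-1}Q^\top=H^{-1}$ gives $\|QW^{-1/2}\|_2\le\sqrt\lambda/n$, while $\|W^{1/2}z\|_2\le n\|z\|_\infty/2$. By the first bound, the entries of $C=PZ$ and of $\tZ$ are $O(e^\rho)$.

Change variables to $h=\gamma-\gamma^*$ and $u=\theta-\theta^*+Ch$. Then $T\theta+Z\gamma=\pi^*+x$ with $x=Tu+\tZ h$. Define the array $r(x)$ by $\mu(\pi^*+x)=\mu^*+W\{x+r(x)\}$. Since $|(\log\mu')'|=|1-2\mu|\le1$, for $|x_{ij}|\le1$ we have
\begin{equation}\label{rem}
|r_{ij}(x)|=\Big|\int_0^{x_{ij}}\Big(\frac{\mu'(\pi_{ij}^*+t)}{\mu'(\pi_{ij}^*)}-1\Big)dt\Big|\le\int_0^{|x_{ij}|}(e^t-1)\,dt\le x_{ij}^2 .
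\end{equation}
Subtract $C^\top$ times the first equation in \eqref{est} from the second. By \eqref{orth}, the system is equivalent to
\begin{equation}\label{fix}
(u,h)=\Phi(u,h):=\big(u^0-Pr(x),\ h^0-Qr(x)\big),
\end{equation}
where, with $s=T^\top(a-\mu^*)+\xi$,
\[
u^0=V^{-1}s,\qquad h^0=H^{-1}\tZ^\top(a-\mu^*)+H^{-1}(\eta-C^\top\xi).
\]

\medskip\noindent\emph{Step 2: the random terms.}
We show that, with probability tending to one,
\begin{equation}\label{event}
\|u^0\|_\infty\le\tau/2,\qquad \|h^0\|_2\le\sqrt\lambda\,\tau^2/2 .
\end{equation}
Hoeffding's inequality for the $2n$ margins gives $\|T^\top(a-\mu^*)\|_*\le\sqrt{n\log n}$ with probability at least $1-4/n$. By \eqref{var},
\[
\E\|\xi\|_*^2\le\sum_{k=1}^{2n}\E\xi_k^2=2(2n-1)\sigma_n^2\le32n/\epsilon_n^2,
\]
so $\|\xi\|_*\le(8/\epsilon_n)\sqrt{n\log n}$ with probability at least $1-1/(2\log n)$. On both events $\|s\|_*\le\te\sqrt{n\log n}$, and Lemma \ref{lem} gives the bound on $u^0$.

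The first term of $h^0$ is centred with covariance $H^{-1}$, so it is $O_p(\sqrt\lambda/n)$. The $p$ coordinates of $\eta-C^\top\xi$ are centred with variance $O(ne^{2\rho}/\epsilon_n^2)=O(n^2\tau^2)$, so the second term is $O_p(\lambda\tau/n)=o_p(\sqrt\lambda/n)$. Since $n\tau^2\to\infty$, the bound on $h^0$ follows.

\medskip\noindent\emph{Step 3: an invariant set.}
Assume \eqref{event}, let $n$ be large, and put
\[
K=\{(u,h):\ \|u\|_\infty\le\tau,\ \|h\|_2\le5\sqrt\lambda\,\tau^2\}.
\]
On $K$, both $\|\tZ h\|_\infty$ and $\|Ch\|_\infty$ are $O(e^\rho\sqrt\lambda\,\tau^2)=o(\tau)$. Hence $\|x\|_\infty\le3\tau\le1$, and $\|r(x)\|_\infty\le9\tau^2$ by \eqref{rem}. Now \eqref{PQ} gives
\[
\|u^0-Pr(x)\|_\infty\le\frac\tau2+108e^\rho\tau^2\le\tau,\qquad
\|h^0-Qr(x)\|_2\le\Big(\frac12+\frac92\Big)\sqrt\lambda\,\tau^2 .
\]
So the continuous map $\Phi$ sends $K$ into itself, and by Brouwer's theorem it has a fixed point $(\widehat u,\widehat h)\in K$. The corresponding solution of \eqref{est} satisfies
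\[
\|\widehat\theta-\theta^*\|_\infty=\|\widehat u-C\widehat h\|_\infty\le2\tau,\qquad \|\widehat\gamma-\gamma^*\|_\infty\le5\sqrt\lambda\,\tau^2,
\]
which are the stated rates.

For uniqueness, let $x,x'$ be the arrays of any two solutions. By \eqref{est}, $x-x'$ is orthogonal to $\mu(\pi^*+x)-\mu(\pi^*+x')$. As $\mu$ is strictly increasing, $x=x'$, and then \eqref{fix} shows that the solutions coincide. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $\omega$ be the vector of all the independent centred variables $a_{ij}-\mu^*_{ij}$ and $\xi_1,\dots,\xi_{2n-1}$. Then $f=L\omega$, where $L$ is a nonrandom matrix with $2n$ rows. It has $O(n)$ nonzero entries in each row and two in each column, all of size $O(e^\rho/n)$.

We have $(T\bar u)_{ij}=f_i+f_{n+j}$ for all $i\ne j$, including $j=n$. So the $2n$ numbers $(V\bar u-s)_k$ are the sums $\sum_{j\ne i}w_{ij}f_{n+j}$ for $i\le n$ and $\sum_{i\ne j}w_{ij}f_i$ for $j\le n$. Each is a linear form in $\omega$ with coefficients $O(e^\rho/n)$. By Hoeffding's inequality, the parts involving $a$ are all $O_p(e^\rho\sqrt{\log n})$, uniformly in $k$. The parts involving $\xi$ have variances with sum $O(e^{2\rho}\te^2)$, so they are uniformly $O_p(e^\rho\te)$. Lemma \ref{lem} now gives $\|\bar u-u^0\|_\infty=O_p(\tau^2)$.

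Put $\widehat x=T\widehat u+\tZ\widehat h$. By \eqref{fix} and Step 3,
\[
\|\widehat\theta-\theta^*-u^0\|_\infty=\|Pr(\widehat x)+C\widehat h\|_\infty=O_p(e^\rho\sqrt\lambda\,\tau^2).
\]
The two bounds together prove the proposition. \qed

\subsection{Proof of Theorem \ref{thm2}}

Since $\PP(|\xi_l|\ge t)\le2e^{-\epsilon_nt/2}$, the coordinates of $\omega$ have fourth moments $O(\te^4)$. Also $\Var s_l=v_l+\sigma_n^2$ for $l<2n$, $\Var s_{2n}=v_{2n}+(2n-1)\sigma_n^2$, and $|\E s_ls_{l'}|\le1/4+\sigma_n^2$ for $l\ne l'$. Thus, uniformly in $l$ and $l'$,
\begin{equation}\label{cov}
\E f_lf_{l'}=\frac{1_{\{l=l'\}}}{v_l}+1_{\{l=l'=2n\}}\frac{(2n-1)\sigma_n^2}{v_{2n}^2}+O\Big(\frac{e^{2\rho}\te^2}{n^2}\Big).
\end{equation}
The hypothesis says that $e^\rho\sqrt\lambda\,\tau^2=o(n^{-1/2})$, which implies \eqref{cond}. As $\|\Sigma^{-1}\|_2\le n/4$, Proposition \ref{prop} lets us replace $\widehat\theta-\theta^*$ by $\bar u$.

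By \eqref{cov}, the covariance of $\Sigma^{-1/2}(\bar u_i)_{i\le k}$ tends to the identity. This vector is a sum of $O(n)$ independent terms, each a coordinate of $\omega$ times a nonrandom vector of length $O(e^\rho/\sqrt n)$. Their fourth moments sum to $O(e^{4\rho}\te^4/n)=o(1)$, so Lyapunov's central limit theorem applies. \qed

\subsection{Proof of Theorem \ref{thm3}}

Since $H/N\to\bar H$, we may take $\lambda$ bounded. The growth condition says that $e^\rho\tau^3=o(1/n)$. It implies \eqref{cond} and $e^{3\rho}\te^2=o(\sqrt n)$. We have $\widehat x=T(\widehat\theta-\theta^*)+Z\widehat h$, so Proposition \ref{prop} and Step 3 give, uniformly in $i\ne j$,
\[
\widehat x_{ij}=f_i+f_{n+j}+O_p(e^\rho\tau^2),\qquad \widehat x_{ij}=O_p(\tau).
\]
Both $|\mu''|$ and $|\mu'''|$ are at most $\mu'$, and $\mu'(\pi^*_{ij}+t)\le e\,w_{ij}$ for $|t|\le1$. Taylor's formula therefore gives, again uniformly,
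\[
r_{ij}(\widehat x)=\frac{\mu''(\pi^*_{ij})}{2w_{ij}}(f_i+f_{n+j})^2+O_p(e^\rho\tau^3).
\]
Insert this in \eqref{fix}. By \eqref{PQ} and Step 2,
\[
\widehat h=H^{-1}\{\tZ^\top(a-\mu^*)-Y/2\}+o_p(1/n),\qquad Y=\sum_{i\ne j}\tZ_{ij}\,\mu''(\pi^*_{ij})(f_i+f_{n+j})^2 .
\]
By \eqref{cov}, $\E Y=-2\sqrt NB_n+O(e^{3\rho}\te^2)$.

Each coordinate $Y_t$ is a quadratic form in $f$ with $|Y_t|\le O(ne^\rho)\|f\|_2^2$, and $\|L\|_2^2\le\|L\|_\infty\|L^\top\|_\infty=O(e^{2\rho}/n)$. Hence $Y_t=\omega^\top A\omega$ for a symmetric matrix $A$ of rank at most $2n$ with $\|A\|_2=O(e^{3\rho})$. By independence,
\[
\Var Y_t\le2\operatorname{tr}(A^2)\max_l\E\omega_l^4=O(ne^{6\rho}\te^4)=o(n^2).
\]
So $Y=-2\sqrt NB_n+o_p(n)$, which proves the expansion. Finally, $\tZ^\top(a-\mu^*)/\sqrt N$ has covariance $H/N\to\bar H$ and is a sum of independent centred terms of size $O(e^\rho/n)=o(1)$. Lindeberg's central limit theorem completes the proof. \qed

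\begin{thebibliography}{99}
\bibitem{Graham} B. S. Graham. An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85 (2017), 1033--1063.
\bibitem{YJFL} T. Yan, B. Jiang, S. E. Fienberg and C. Leng. Statistical inference in a directed network model with covariates. \emph{J. Amer. Statist. Assoc.} 114 (2019), 857--868.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography} (2006), 265--284.
\bibitem{KS} V. Karwa and A. Slavkovi\'c. Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} 44 (2016), 87--112.
\bibitem{Yan21} T. Yan. Directed networks with a differentially private bi-degree sequence. \emph{Statist. Sinica} 31 (2021), 2031--2050.
\bibitem{Yan23} T. Yan. Differentially private analysis of networks with covariates via a generalized $\beta$-model. arXiv:2311.10279.
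\bibitem{LQX} J. Luo, H. Qin and Z. Xu. Differential privacy statistical inference for a directed network model with covariates. arXiv:2312.04903.
\bibitem{Wang} Q. Wang. A sparse $p_0$ model with covariates for directed networks. arXiv:2106.03285.
\bibitem{XW} M. Xu and Q. Wang. A network Poisson model for weighted directed networks with covariates. arXiv:2107.10735.
\bibitem{YLZ} T. Yan, C. Leng and J. Zhu. Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. \emph{Ann. Statist.} 44 (2016), 31--57.
\bibitem{DHJX} P. Dong, R. Han, B. Jiang and Y. Xu. Statistical ranking with dynamic covariates. arXiv:2406.16507.
\bibitem{SY} G. Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann. Statist.} 27 (1999), 1041--1060.
\bibitem{YM} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
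\bibitem{HLW} C. J. Hillar, S. Lin and A. Wibisono. Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.
\bibitem{FW} R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. \emph{Econometrica} 1 (1933), 387--401.
\bibitem{FVW} I. Fern\'andez-Val and M. Weidner. Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{J. Econometrics} 192 (2016), 291--312.
\bibitem{AS} J. Aitchison and S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29 (1958), 813--828.
\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5 (2011), 935--980.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4 (2010), 384--414.
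\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\end{thebibliography}

\end{document}
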